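\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\Nm}{\mathrm{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mah}{Mah}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\title[Arithmetic of random circulant matrices]
{Cokernels and factorization of random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

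\begin{document}

\begin{abstract}
We study $n\times n$ circulant matrices whose first row is i.i.d.\ from a
fixed law on $\Z$ that is nonconstant modulo every prime. For prime $n$, the
cokernel has a universal distribution jointly at all unramified primes of the
$n$th cyclotomic field of norm up to $\exp(n^{1-o(1)})$; there is a version for
every $n$. The main tool is an equidistribution theorem which also shows that
the walk $y\mapsto ay+X$ modulo a prime $p$ mixes in $(\log p)^{1+o(1)}$ steps
for every $a$ of order at least $\log p$. This lowers Konyagin's exponent $2$
to $1$. Finally, for prime $n$ and entries uniform on three or more consecutive
integers, the nontrivial eigenvalues are shown to be irreducible cyclotomic
integers with high probability.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_0,X_1,\dotsc$ be i.i.d.\ integer-valued random variables whose law is
not concentrated on one residue class modulo any prime, and put
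\[
\CM_n=\begin{bmatrix}
X_0 & X_1 & \cdots & X_{n-1}\\
X_{n-1} & X_0 & \cdots & X_{n-2}\\
\vdots & & \ddots & \vdots\\
X_1 & X_2 & \cdots & X_0
\end{bmatrix},
\qquad f(x)=\sum_{j=0}^{n-1}X_jx^j .
\]
With $\omega_n=e^{2\pi i/n}$, this matrix has eigenvalues $f(\omega_n^k)$. Its
rows are the elements $x^jf$ of the ring $R_n=\Z[x]/(x^n-1)$, so its cokernel
is $R_n/(f)$. Meckes \cite{Meckes} showed that the singularity probability of a
circulant sign matrix is governed by the divisors of $n$; see Miller
\cite{Miller} for more precise results. Singularity only records whether the
cokernel is infinite. For matrices with independent entries the group itself
obeys universal laws, proved for fixed primes by Wood \cite{Wood} and, for
rectangular matrices, for all primes at once by Nguyen and Wood \cite{NW}.
These proofs rely on the independence of the columns.

Here we develop such a theory for $\CM_n$. Section \ref{S:equi} contains the
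main result: unless there is a cyclotomic obstruction, $f$ is equidistributed
modulo \emph{every} ideal of index up to $\exp(cn/\log^7n)$. For laws of finite
variance, this also determines the mixing time of every walk $y\mapsto ay+X$
modulo a prime, up to logarithmic factors. Section \ref{S:cokernel} deduces the
distribution of the cokernel at primes of nearly exponential size, and, for
entries with finite mean, the probability that two independent circulant
matrices are coprime. In Section \ref{S:irred} we take $n$ prime and the $X_j$
uniform on at least three consecutive integers, and show that $f(\omega_n)$ is
irreducible with high probability, although it has many prime ideal factors.

Throughout, $c$ and $C$ are positive constants which depend only on the law of
$X_0$ and may change from line to line. We write $\Phi_d$ for the $d$th
cyclotomic polynomial and $\varphi(d)$ for its degree.

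\section{Equidistribution modulo ideals}\label{S:equi}

Let $R=\Z[x,x^{-1}]$. For bounded entries, two things can prevent $f$ from
being equidistributed modulo an ideal $I\subseteq R$. The polynomial $f$ takes
only $e^{O(n)}$ values, and $f(\omega_d)$ takes only $n^{O(\varphi(d))}$ values.
So neither $I$ nor any $I+(\Phi_d)$ can have too large an index. Theorem
\ref{T:equi} shows that conditions of these two kinds suffice.

\medskip

\begin{thm}\label{T:equi}
Let $I\subseteq R$ be an ideal of finite index $N$. Let $Q\ge2$ and $B\ge16$,
and suppose that
\begin{equation}\label{E:cyc}
[R:I+(\Phi_d)]\le Q^{\varphi(d)}\quad\text{for every $d\ge1$ with }
Q^{\varphi(d)}<B.
\end{equation}
Let $T=CQ^2\log B\,(\log\log B)^7$. Then for all $n\ge T$ and $g\in R$,
\begin{equation}\label{E:upper}
\Prob[f\equiv g \bmod I]\le\frac{3}{\min\{N,B\}}.
\end{equation}
If in addition $N<B$, then
\begin{equation}\label{E:equi}
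\big\vert N\,\Prob[f\equiv g\bmod I]-1\big\vert\le2^{-\lfloor n/T\rfloor}.
\end{equation}
\end{thm}

No moment assumption is needed. Random signs are excluded by our standing
hypothesis, but writing them as $2\xi_j-1$ with $\xi_j\in\{0,1\}$ shows that
the theorem holds for them when $N$ is odd. The case $I=(p,x-a)$, which governs
a single eigenvalue of $\CM_n$ modulo $p$ when $a^n=1$, is of independent
interest.

\medskip

\begin{cor}\label{T:mixing}
Let $p$ be prime, let $a\in\mathbb{F}_p^\times$ have order $d$, and put
$\Delta=p^{2/\varphi(d)}\log p$. Define $Y_0=0$ and $Y_{j+1}=aY_j+X_j$ in
$\mathbb{F}_p$, and let $t_{\mathrm{mix}}$ be the least $n$ for which $Y_n$ is
within total variation distance $1/4$ of uniform. Then
\[
t_{\mathrm{mix}}\le C\Delta\log^7\Delta,
\]
and if $\E X_0^2<\infty$ then $t_{\mathrm{mix}}\ge c\Delta/\log^2\Delta$. In
particular, if $d\ge\log p$ and $p$ is large, then
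$t_{\mathrm{mix}}\le\log p\,(\log\log p)^{C}$.
\end{cor}

For $a=2$ this is the process of Chung, Diaconis, and Graham \cite{CDG}; see
also \cite{EV}. Breuillard and Varj\'u \cite{BV2} proved cutoff at a time of
order $\log p$ for most pairs $(p,a)$, assuming the Riemann hypothesis for
Dedekind zeta functions. For \emph{all} multipliers of large order, the best
earlier bound known to us is $(\log p)^{2+o(1)}$. It comes from work of
Konyagin \cite{Konyagin}; see \cite{BV1,BV2}. Konyagin's application was to
Waring's problem modulo $p$, where he obtained the same exponent $2$. Taking
$X_j\in\{0,1\}$ in \eqref{E:equi} shows that, for any subgroup of
$\mathbb{F}_p^\times$ of order at least $\log p$, each residue is a sum of at
most $(\log p)^{1+o(1)}$ of its elements.

Like Konyagin, we use Dobrowolski's theorem \cite{Dobrowolski}: if $P\in\Z[x]$
has degree at most $m$, where $m\ge2$, and is not $\pm x^j$ times a product of
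cyclotomic polynomials, then its Mahler measure satisfies
$\log\Mah(P)\ge c/\log^3m$. Konyagin bounds each Fourier coefficient
separately, which gives equidistribution for $\log N$ up to about $\sqrt n$. We
bound their sum directly, by following one step of the canonical filtration of
Stuhler and Grayson \cite{Stuhler,Grayson} for the lattice of polynomials in
$I$ as their degree grows.

\medskip

For a Euclidean lattice $L$ with dual $L^*$, let
$\rho_s(L)=\sum_{z\in L}e^{-\pi\norm{z}^2/s^2}$. Poisson summation gives
\begin{equation}\label{E:Poisson}
\rho_s(L)=\frac{s^{\rank L}}{\det L}\,\rho_{1/s}(L^*),\qquad
\rho_s(L+v)\le\rho_s(L)\ \text{ for all } v.
\end{equation}
It also shows that if $q\le q'$ are positive definite quadratic forms on the
span of $L$, then
\begin{equation}\label{E:monotone}
\sum_{z\in L}e^{-\pi q(z)}\le\sqrt{\frac{\det q'}{\det q}}\,
\sum_{z\in L}e^{-\pi q'(z)}.
\end{equation}
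Note that $\rho_s(\Z)\le1+s$. Our other main input is the reverse Minkowski
theorem of Regev and Stephens-Davidowitz \cite{RS}: if every sublattice of $L$,
of any rank, has determinant at least $1$, then
\begin{equation}\label{E:RS}
\rho_{1/t}(L)\le\tfrac32\quad\text{for } t\ge10(\log\rank L+2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:equi}]
Let $C_0$ be a large absolute constant, and put
\[
m=\lceil\log_2B\rceil,\quad k_0=\lceil C_0m\log^3m\rceil,\quad
t=10(\log(2k_0)+2),\quad\lambda=Qt.
\]
Give $R$ the Euclidean norm of its coefficients, and let
$I_k=I\cap\Z[x]_{<k}$, where the subscript restricts the degree. This is a
lattice of rank $k$ and determinant at most $N$. For a finitely generated
subgroup $\Lambda\subset R$ put $F(\Lambda)=\lambda^{-\rank\Lambda}\det\Lambda$,
with $F(0)=1$. Determinants of sublattices are submodular
\cite{Stuhler,Grayson}, so
\[
F(\Lambda+\Lambda')\,F(\Lambda\cap\Lambda')\le F(\Lambda)\,F(\Lambda').
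\]
The squared determinants are positive integers, so $F$ attains a minimum on the
subgroups of $I_k$. A sum of minimizers is a minimizer, and hence there is a
largest one, $\Lambda_k$. Let $V_k$ be its rational span and $r_k=k-\dim V_k$.
Minimality gives $\Lambda_k=I\cap V_k$ and
\begin{equation}\label{E:minimal}
\lambda^{r_k}\det\Lambda_k\le\det I_k\le N.
\end{equation}
Moreover, for all $j\in\Z$ and $l\ge1$,
\begin{equation}\label{E:shift}
x^j\Lambda_k\subseteq I_l\quad\Longrightarrow\quad
x^j\Lambda_k\subseteq\Lambda_l.
\end{equation}
Indeed, multiplication by $x^j$ is an isometry, so
$F(x^j\Lambda_k\cap\Lambda_l)\ge F(x^j\Lambda_k)$, and submodularity gives
$F(x^j\Lambda_k+\Lambda_l)\le F(\Lambda_l)$.

We claim that for some $k\in[k_0,2k_0]$, either
\begin{equation}\label{E:dichotomy}
Q^{r_k}\det\Lambda_k\ge B,\qquad\text{or}\qquad
\Lambda_k=I_k\ \text{ and }\ \det I_k=N.
\end{equation}
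Suppose the first alternative fails throughout this range. Then $r_k<m$ and
$\det\Lambda_k<B$ there. By \eqref{E:shift}, $V_k+xV_k\subseteq V_{k+1}$, and
$V_k+xV_k$ is strictly larger than $V_k$. So $r_k$ is nonincreasing, and we may
fix a $k$ in the range with $r_{k+1}=r_k=r$. For this $k$,
$\dim(V_k+xV_k)=\dim V_k+1$.

If a subspace $V\subset\Q[x]$ of dimension $b\ge1$ has $\dim(V+xV)=b+1$, then
$V=P\,\Q[x]_{<b}$ for some $P$. This is clear for $b=1$. For $b>1$, the space
$V'=V\cap x^{-1}V$ has dimension $b-1$ and satisfies $V'+xV'=V$, so it follows
by induction. Thus $V_k=P\,\Q[x]_{<k-r}$ with $P\in\Z[x]$ primitive. We have
$P(0)\ne0$ and $\deg P=r$, since otherwise \eqref{E:shift} with $l=k$ would
make $V_k$ invariant under $x^{-1}$ or $x$.

By Gauss's lemma, $\Lambda_k$ has finite index in $L=P\,\Z[x]_{<k-r}$. Each
Gram--Schmidt vector of the basis $P,xP,\dotsc$ of $L$ is $P$ times a monic
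real polynomial, and so has norm at least $\Mah(P)$. Therefore
\begin{equation}\label{E:Mahler}
[L:\Lambda_k]\,\Mah(P)^{k-r}\le\det\Lambda_k<B.
\end{equation}
Since $C_0$ is large, Dobrowolski's theorem shows that $\pm P$ is a product of
cyclotomic polynomials. Each factor $\Phi_d$ has $Q^{\varphi(d)}\le Q^r<B$. The
index $[R:I+(P)]$ is submultiplicative in $P$, because
$(I+(P_1))/(I+(P_1P_2))$ is a quotient of $R/(I+(P_2))$. Hence \eqref{E:cyc}
gives $[R:I+(P)]\le Q^r$.

Let $G_j$ be the image of $P\,\Z[x]_{<j}$ in $R/I$, so that
$G_{j+1}=G_j+xG_j$ for $j\ge1$. We have $\abs{G_{k-r}}=[L:\Lambda_k]<2^m$ and
$k-r>m$, so two consecutive groups in $G_1,\dotsc,G_{k-r}$ agree. Thus
$G_{k-r}$ is invariant under $x$, and is the whole ideal generated by $P$ in
the finite ring $R/I$. It follows that
$\det\Lambda_k\ge[L:\Lambda_k]\ge N/Q^r$. Since $\lambda>Q$, comparison with
\eqref{E:minimal} forces $r=0$ and $\det I_k=N$. This proves
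\eqref{E:dichotomy}.

\medskip

Fix $k$ as in \eqref{E:dichotomy}, and put $r=r_k$ and $s=t\lambda=Qt^2$. By
minimality, a primitive sublattice $L'\subseteq\Lambda_k^*$ of rank $j$ has
\[
\det L'=\det(\Lambda_k\cap L'^\perp)/\det\Lambda_k\ge\lambda^{-j}.
\]
So \eqref{E:RS} gives
\begin{equation}\label{E:dual}
\rho_{1/s}(\Lambda_k^*)\le\tfrac32.
\end{equation}
Let $\bar I$ be the projection of $I_k$ orthogonal to $V_k$. Again by
minimality, its sublattices of rank $j$ have determinant at least $\lambda^j$.
Hence $\rho_{\lambda/t}(\bar I)\le\frac32$, and
$\rho_s(\bar I)\le\frac32t^{2r}$ by \eqref{E:monotone}. Using
\eqref{E:Poisson},
\begin{equation}\label{E:mass}
\frac{\rho_{1/s}(I_k^*)}{\det I_k}=\frac{\rho_s(I_k)}{s^k}
\le\frac{\rho_s(\Lambda_k)\rho_s(\bar I)}{s^k}
\le\frac{9}{4Q^r\det\Lambda_k}\le\frac{3}{\min\{N,B\}}.
\end{equation}

Let $\phi(\theta)=\E e^{2\pi i\theta X_0}$, and let $\langle\theta\rangle$ be
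the distance from $\theta$ to $\Z$. We have
$1-\abs{\phi(\theta)}^2\ge8\E\langle\theta(X_0-X_1)\rangle^2$, and the values
of $X_0-X_1$ generate $\Z$. So for some $\kappa>0$,
\begin{equation}\label{E:cf}
\abs{\phi(\theta)}\le e^{-\kappa\langle\theta\rangle^2}.
\end{equation}
Let $\Gamma=\operatorname{Hom}(R/I,\R/\Z)$, and for $y\in\Gamma$ put
$E(y)=\sum_{j=0}^{k-1}\langle y(x^j)\rangle^2$. Split $\{0,\dotsc,n-1\}$ into
$\lfloor n/k\rfloor$ blocks of length $k$ and a remainder. Multiplication by
$x$ permutes $\Gamma\setminus\{0\}$, so Fourier inversion and H\"older's
inequality give
\[
\big\vert N\,\Prob[f\equiv g\bmod I]-1\big\vert
\le\sum_{y\ne0}e^{-\kappa\lfloor n/k\rfloor E(y)}
\le\sum_{y\ne0}e^{-u\pi s^2E(y)},
\]
where $u=\lfloor n/T\rfloor\ge1$. Here the constant in $T$ is chosen so that
$T\ge2k_0\lceil\pi s^2/\kappa\rceil$.

The restriction map $\Gamma\to I_k^*/\Z^k$ has kernel of order $N/\det I_k$,
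and $E(y)$ is the least squared norm in the corresponding coset. So
\eqref{E:upper} follows from \eqref{E:mass}. If $N<B$, then \eqref{E:minimal}
rules out the first alternative in \eqref{E:dichotomy}. The restriction map is
then injective, and \eqref{E:dual} gives
$\sum_{y\ne0}e^{-\pi s^2E(y)}\le\frac12$. This implies \eqref{E:equi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{T:mixing}]
The variable $Y_n$ has the law of $f(a)$. Put $q=p^{1/\varphi(d)}$. If
$\Phi_{d'}(a)=0$ then $d\mid d'$, so Theorem \ref{T:equi} applies to
$I=(p,x-a)$ with $Q=\max\{2,q\}$ and $B=16p$. This gives the upper bound. The
last assertion follows because $\varphi(d)\ge cd/\log\log d$ for large $d$.

Let $n=t_{\mathrm{mix}}$, so that every set containing $Y_n$ with probability
at least $3/4$ has at least $p/2$ elements. By Markov's inequality,
$(X_0,\dotsc,X_{n-1})$ lies with this probability in a ball of radius
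$C\sqrt n$. Hence $n\ge c\log p$, which suffices if $q^2\le C_1\log\Delta$ for
a large constant $C_1$.

Next, $f(a)$ is a function of $f(\omega_d)$. In the Minkowski embedding,
$f(\omega_d)$ lies with probability at least $3/4$ in a fixed ball of radius
$C\sqrt{n\varphi(d)}$. The power basis of $\Z[\omega_d]$ has Gram matrix at
most $d$ times the identity, with determinant
\[
d^{\varphi(d)}\prod_{\ell\mid d,\ \ell\text{ prime}}
\ell^{-\varphi(d)/(\ell-1)}\ge\Big(\frac{cd}{\log2d}\Big)^{\varphi(d)}.
\]
By \eqref{E:Poisson}, the ball contains at most
$C^{\varphi(d)}\rho_{\sqrt n}(\Z[\omega_d])$ lattice points. So
\eqref{E:monotone} gives $q^2\le C(1+n/d)\log2d$. If $q^2>C_1\log\Delta$, then
$\varphi(d)\le\log p$, so $\log2d\le C\log\Delta$ and
$n\ge cq^2d/\log\Delta$. Finally $d\ge\log p/\log q\ge c\log p/\log\Delta$.
\end{proof}

\section{Distribution of the cokernel}\label{S:cokernel}

For a maximal ideal $\mm$ of $R_n$, write $\Nm\mm=\abs{R_n/\mm}$ for its norm,
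and call the order $d_\mm$ of $x$ in $R_n/\mm$ its \emph{level}. An ideal of
level $d$ has $d\mid n$, has norm congruent to $1$ modulo $d$, and contains
$\Phi_d$. It can contain $\Phi_{d'}$ only if $d\mid d'$. At most $\varphi(d)$
ideals of level $d$ have the same norm.

If $n\notin\mm$, the localization of $R_n$ at $\mm$ is a discrete valuation
ring. The part of the cokernel at $\mm$ is then determined by
$v_\mm=\sup\{j:f\in\mm^j\}$, and is $R_n/\mm^{v_\mm}$ when $v_\mm$ is finite.
The following is a circulant analogue of the universality theorem of
\cite{Wood}, in which the primes may be nearly exponentially large.

\medskip

\begin{thm}\label{T:cokernel}
Let $L=\sigma_0(n)\log n$, where $\sigma_0(n)$ is the number of divisors of
$n$. Let $\mathcal S$ be the set of maximal ideals $\mm\subset R_n$ with
$n\notin\mm$ and $\Nm\mm\le\exp(d_\mm/L^{10})$. Let $G_\mm$ be independent
nonnegative integer random variables with $\Prob[G_\mm\ge j]=(\Nm\mm)^{-j}$.
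For all large $n$, the total variation distance between
$(v_\mm)_{\mm\in\mathcal S}$ and $(G_\mm)_{\mm\in\mathcal S}$ is at most
$e^{-L}$.
\end{thm}

Since $L=n^{o(1)}$, the theorem reaches norm $\exp(n^{1-o(1)})$ at level $n$.
For prime $n$ it covers all unramified primes of $\Z[\omega_n]$ of norm at most
$\exp(n/(2\log n)^{10})$. The exponent $1$ is optimal, since for bounded
entries the norm of $f(\omega_n)$ is at most $\exp(Cn\log n)$. The proof
follows Kubilius's treatment of the prime factors of a random integer
\cite{Kubilius}.

\begin{proof}
We first show that $\Sigma=\sum_{\mm\in\mathcal S}1/\Nm\mm\le CL$. Fix a level
$d$. Norms up to $n^3$ contribute at most
$\sum_{j\le n^3}\varphi(d)/(jd)\le C\log n$. Proper prime powers above $n^3$
contribute $O(n^{-1/2})$. Primes in $(n^3,e^n]$ contribute $O(\log n)$ by the
Brun--Titchmarsh inequality. Now sum over $d\mid n$.

Let $K$ be the least odd integer above $C_1L$, where $C_1$ is a large constant.
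Consider an ideal $I=\prod_{\mathcal S}\mm^{a_\mm}$ with $\sum a_\mm\le2K$,
pulled back to $R$. Its index is $N_a=\prod(\Nm\mm)^{a_\mm}$. If
$\Phi_d\in\mm$, then $d_\mm\le C\varphi(d_\mm)\log n\le C\varphi(d)\log n$.
Hence for large $n$,
\[
\log[R:I+(\Phi_d)]\le CKL^{-10}\varphi(d)\log n\le\varphi(d)\log2.
\]
Theorem \ref{T:equi} therefore applies with $Q=2$ and $B=\exp(3Kn/L^{10})$, and
$T=O(n/L^2)$. So $\Prob[v\ge a]$ equals $1/N_a$ up to a relative error
$\delta=e^{-cL^2}$.

Let $\Pi=\prod_{\mathcal S}(1-1/\Nm\mm)\ge e^{-2\Sigma}$, so that
$\Prob[G=a]=\Pi/N_a$. If $\sum a_\mm\le K$, the Bonferroni inequalities give
\begin{align*}
\Prob[v=a]&\ge\sum_{S\subseteq\mathcal S,\ \abs S\le K}
(-1)^{\abs S}\Prob[v\ge a+1_S]\\
&\ge\frac1{N_a}\Big(\Pi-\frac{\Sigma^{K+1}}{(K+1)!}-\delta e^\Sigma\Big)
\ge(1-e^{-2L})\,\Prob[G=a].
\end{align*}
Also $\E(3/2)^{G_\mm}\le1+2/\Nm\mm$, so
$\Prob[\sum G_\mm>K]\le(2/3)^Ke^{2\Sigma}\le e^{-2L}$. The total variation
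distance is thus at most $2e^{-2L}$.
\end{proof}

\medskip

The next result involves all primes at once, and corresponds to the
surjectivity theorem of \cite{NW}. Let $\CM_n'$ be an independent copy of
$\CM_n$, with polynomial $g$.

\medskip

\begin{thm}\label{T:coprime}
Suppose that $\E\abs{X_0}<\infty$. Uniformly over sets $\mathcal S$ of maximal
ideals of $R_n$,
\[
\Prob[\text{no $\mm\in\mathcal S$ contains both $f$ and $g$}]
=\prod_{\mm\in\mathcal S}\big(1-(\Nm\mm)^{-2}\big)+O(\log^{-2}n).
\]
\end{thm}

If $\mathcal S$ consists of all maximal ideals, this is the probability that
$[\,\CM_n\ \CM_n'\,]$ maps $\Z^{2n}$ onto $\Z^n$. As in \cite{Meckes}, the
answer depends on the divisors of $n$; along primes it tends to $6/\pi^2$.
Taking the ideals which contain $\Phi_n$ shows that $f(\omega_n)$ and
$g(\omega_n)$ are coprime with probability $1/\zeta_{\Q(\omega_n)}(2)+o(1)$,
which tends to $3/4$ along powers of $2$. This event arises in key generation
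for NTRU signatures. Stehl\'e and Steinfeld \cite{SS} bounded its probability
from below for discrete Gaussian coefficients whose width grows polynomially
with $n$.

\begin{proof}
Call $\mm$ \emph{small} if $\Nm\mm\le(d_\mm\log n)^2$. Since norms at level $d$
are $1$ modulo $d$,
\begin{equation}\label{E:tail}
\sum_{\mm\text{ not small}}(\Nm\mm)^{-2}
\le\sum_{d\mid n}\frac{C}{(d\log n)^2}\le\frac{C}{\log^2n}.
\end{equation}
Put $Q=n^{1/5}$ and $B_d=Q^{\min\{\varphi(d),20\}}$. An ideal $\mm$ of level
$d$ contains no $\Phi_{d'}$ with $\varphi(d')<\varphi(d)$. So Theorem
\ref{T:equi} gives
\begin{equation}\label{E:one-prime}
\Prob[f\in\mm]\le3/\min\{\Nm\mm,B_d\}.
\end{equation}
By \eqref{E:tail}, the probability that $f$ and $g$ share an ideal $\mm$ which
is not small and has $\Nm\mm\le B_{d_\mm}$ is $O(\log^{-2}n)$.

Letting $\Nm\mm\to\infty$ in \eqref{E:one-prime} gives
$\Prob[f(\omega_d)=0]\le3/B_d$. With probability $1-O(1/n)$ we have
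$\sum\abs{X_j}\le n^2$. In that case, if $f(\omega_d)\ne0$, its norm is at most
$n^{2\varphi(d)}$, so $f$ lies in at most $10\varphi(d)$ ideals of level $d$
and norm above $B_d$. Conditioning on $f$ and applying \eqref{E:one-prime} to
$g$, we find that these ideals contribute at most
\[
O(1/n)+\sum_{d\mid n}33\varphi(d)/B_d=O(n^{-1/5}).
\]

It remains to treat the case in which all ideals in $\mathcal S$ are small. At
most $q$ maximal ideals have norm $q$, so summing over prime powers $q\le n^3$
gives $\Sigma=\sum_{\mathcal S}(\Nm\mm)^{-2}\le C\log\log n$. Let
$K=\lceil(\log\log n)^2\rceil$. Since $d\le3^{\varphi(d)}$, a product $I$ of at
most $K$ distinct small ideals satisfies
$[R:I+(\Phi_d)]\le(d\log n)^{2K}\le Q^{\varphi(d)}$ for all $d$. Theorem
\ref{T:equi} with $B=n^{3K}$ shows that $\Prob[f,g\in I]$ equals $[R:I]^{-2}$
up to a relative error $2^{-\sqrt n}$. The Bonferroni inequalities now give the
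result, with error $O(\Sigma^K/K!+2^{-\sqrt n}e^\Sigma)=O(\log^{-2}n)$.
\end{proof}

\section{Irreducibility for circulant matrices of prime order}\label{S:irred}

From now on $n=p$ is a large prime, $\omega=\omega_p$, and $\OO=\Z[\omega]$. By
Theorem \ref{T:cokernel} and the Siegel--Walfisz theorem, $f(\omega)$ has at
least $(1-o(1))\log p$ prime ideal factors with high probability. The last
result says that, for the laws below, no proper nonempty subproduct of its
prime ideal factors is principal.

\medskip

\begin{thm}\label{T:irred}
Let the $X_j$ be uniform on a fixed set of $M\ge3$ consecutive integers. Then
$f(\omega)$ is an irreducible element of $\OO$ with probability
$1-O(p^{-1/2})$.
\end{thm}

On this event, whenever $\CM_p$ is a product of two integer circulant matrices,
one of them is invertible on $\Z^p/\Z(1,\dotsc,1)$. The error term is sharp for
entries in $\{-1,0,1\}$, since $1-\omega$ divides $f(\omega)$ when $f(1)=0$.
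Theorem \ref{T:irred} is a cyclotomic counterpart of the Odlyzko--Poonen
conjecture on random $0,1$ polynomials, proved conditionally in \cite{BV1} and
unconditionally by Kogler \cite{Kogler}. As in Ljunggren's method
\cite{Ljunggren}, we replace one factor by its conjugate. The last estimate in
the proof of Proposition \ref{T:rotation} fails for $M=2$, and that case is not
treated here.

Put $h=(p-1)/2$. For $z\in\Q(\omega)$ let $z_k$ be its image under
$\omega\mapsto\omega^k$, and let $\norm z^2=\frac1p\sum_{k=1}^{p-1}\abs{z_k}^2$.
With this norm, the natural map $\Z^p\to\OO$ is the orthogonal projection along
$(1,\dotsc,1)$. The bases $(\omega^j)_{1\le j<p}$ of $\OO$ and
$(\omega^j+\omega^{-j})_{1\le j\le h}$ of $\OO^+=\OO\cap\R$ have Gram matrices
$\mathrm{Id}-J/p$ and $2(\mathrm{Id}-2J/p)$, where $J$ is the all-ones matrix.
So \eqref{E:monotone} gives
\begin{equation}\label{E:theta-O}
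\rho_s(\OO)\le\sqrt p\,\rho_s(\Z)^{p-1},\qquad
\rho_{\sqrt2s}(\OO^+)\le\sqrt p\,\rho_s(\Z)^h.
\end{equation}
Let $\BB_K=\{z\in\OO:0<\norm z\le K\sqrt p\}$. For $y\in\Q(\omega)$ let
$\bb_y=\{z\in\OO:yz\in\OO\}$, and call $y$ \emph{simple} if
$\Nm\bb_y\le p^{0.3(p-1)}$.

\medskip

\begin{prop}\label{T:neighbors}
Fix $K\ge1$. At most $e^{o(p)}$ elements $z\in\BB_K$ have
$\Nm(z)\le p^{0.4(p-1)}$. Uniformly in $x\in\BB_K$, at most $e^{o(p)}$ elements
$z\in\BB_K$ are such that $x/z$ is simple.
\end{prop}

\begin{proof}
For a nonzero ideal $\mathfrak a\subseteq\OO$ and weights $s_k=s_{p-k}\ge1$,
give $\mathfrak a$ the quadratic form $\sum_ks_k^2\abs{z_k}^2$. This lattice
has determinant $\lambda^{p-1}=p^{(p-2)/2}\,\Nm\mathfrak a\prod s_k$.
Multiplication by $\omega$ is an isometry. So the largest minimizer of
$\lambda^{-\rank\Lambda}\det\Lambda$ over sublattices $\Lambda$ is an ideal,
and has rank $0$ or $p-1$. The minimum is therefore $1$, and \eqref{E:RS}
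applies after rescaling by $\lambda$.

Fix $\eta\in(0,1/10)$ and let $m=\lceil\eta p\rceil$. If
$\Nm\mathfrak a\prod s_k\ge p^{m/10}$, it follows that the set
\begin{equation}\label{E:ellipsoid}
\Big\{z\in\mathfrak a:\sum_ks_k^2\abs{z_k}^2\le(K^2+1)p^2\Big\}
\end{equation}
has at most $\frac32\exp(CK^2p^{1-\eta/5}\log^2p)=e^{o(p)}$ elements. We cover
the elements to be counted by at most $2\sum_{j\le m}\binom pj$ such sets.
Letting $\eta\to0$ then completes the proof.

If $\Nm(z)\le p^{0.4(p-1)}$, the integers
$n_k=\max\{0,\lfloor20\log_p(\sqrt p/\abs{z_k})\rfloor\}$, $1\le k\le h$, have
sum at least $h$. Decrease them, keeping them nonnegative, until their sum is
$m$. Take $\mathfrak a=\OO$ and $s_k=p^{n_k/20}$. Then
$s_k\abs{z_k}\le\max\{\abs{z_k},\sqrt p\}$, so $z$ lies in \eqref{E:ellipsoid}.
There are at most $\binom pm$ choices of the $n_k$.

If $\Nm(z)>p^{0.4(p-1)}$ and $x/z$ is simple, the ideal
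$(x,z)=z\bb_{x/z}^{-1}$ has norm at least $p^{0.1(p-1)}$. Take all $s_k=1$, and
let $\mathfrak a$ be the product of $m$ prime factors of this ideal, or of all
of them if there are fewer. Every prime of $\OO$ has norm at least $p$, so
$\Nm\mathfrak a\ge p^{m/10}$. Since $\Nm(x)\le(2K^2p)^h\le p^p$, the element
$x$ has at most $p$ prime factors, counted with multiplicity. This leaves at
most $\sum_{j\le m}\binom pj$ choices of $\mathfrak a$.
\end{proof}

\medskip

\begin{prop}\label{T:rotation}
Let $\WW$ be the set of simple $w\in\Q(\omega)$ which satisfy $w\overline w=1$
and are not roots of unity. For $X_j$ as in Theorem \ref{T:irred},
\[
\Prob[\,wf(\omega)\in\OO\text{ for some }w\in\WW\,]\le e^{-cp}.
\]
\end{prop}

The proof compares $f$ with a sparser random sum, an idea from \cite{KKS,BVW},
and uses the rotation identity for Gaussian sums, as in \cite{RS2}.

\begin{proof}
Let $\beta_w=\Prob[f(\omega)\in\bb_w]$ and $\sigma^2=(M^2-1)/12$. Each value of
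$f(\omega)$ has probability at most $M^{1-p}$, and
$\norm{f(\omega)}^2\le\sum(X_j-\E X_j)^2$.

For $w\in\WW$, the lattice $\Lambda_w=\{z\in\OO:wz=\overline z\}$ has rank $h$,
and distinct $\Lambda_w$ meet only in $0$. Put
$S_jz=\omega^jz+\omega^{-j}\overline z\in\OO^+$. On $\Lambda_w$, the map $S_j$
is multiplication by the nonzero simple number $\omega^j+\omega^{-j}w$. For
fixed $K$, Proposition \ref{T:neighbors} has two consequences.
\begin{enumerate}
\item[(a)] Each $z\in\BB_K$ lies in $\bb_w$ for at most $e^{o(p)}$ elements
$w\in\WW$, since then $wz\in\BB_K$ and $z/(wz)=\overline w$ is simple.
\item[(b)] Each $S_j$ is at most $e^{o(p)}$-to-one on
$\bigcup_{w\in\WW}(\Lambda_w\cap\BB_K)$.
\end{enumerate}

Let $\rho_s^K$ denote the sum $\rho_s$ restricted to $\norm z\le K\sqrt p$,
where $K\le\infty$. Then
\begin{equation}\label{E:doubling}
\rho_s^K(\bb_w)\le\rho_{\sqrt2s}^{2K}(\Lambda_w)\,
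\rho_{\sqrt2s}^{2K}(\Lambda_{-w}).
\end{equation}
Indeed, $z\in\bb_w$ is determined by $u=z+\overline{wz}\in\Lambda_w$ and
$v=z-\overline{wz}\in\Lambda_{-w}$. These are congruent modulo $2\OO$, and
$\norm u^2+\norm v^2=4\norm z^2$. Apply the Cauchy--Schwarz inequality to the
sum over classes modulo $2\OO$. Then use that congruent $u,u'\in\Lambda_w$ can
be written as $z_1\pm z_2$ with $z_1,z_2\in\Lambda_w$ and
$\norm u^2+\norm{u'}^2=2\norm{z_1}^2+2\norm{z_2}^2$, and likewise for
$\Lambda_{-w}$.

\medskip

We first show that there is a constant $\varepsilon>0$ such that
\begin{equation}\label{E:single}
\beta_w\le e^{-2\varepsilon p}\quad\text{for all }w\in\WW.
\end{equation}
Write $w=\sum a_j\omega^j$ with $a_j\in\Q$ and $\sum a_j=1$. Convolution with
$a=(a_j)$ is an orthogonal matrix $W$. If $f(\omega)\in\bb_w$, then all entries
of $WX$ are congruent modulo $1$, so $\Psi=\sum_je^{2\pi i(WX)_j}$ has modulus
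$p$. By Talagrand's inequality \cite{Talagrand}, a convex $1$-Lipschitz
function of $X$ deviates from its mean by $u$ with probability at most
$Ce^{-cu^2}$.

Suppose $a$ has distance at least $1/(8\sigma)$ from $\Z^p$. Then
$\abs{\E\Psi}\le(1-c)p$ by \eqref{E:cf}. Following the proof of
\cite[Theorem 2]{Meckes}, we add and subtract $2\pi^2\sum X_j^2$. This writes
the real and imaginary parts of $\Psi$ as differences of convex functions which
are $C\sqrt p$-Lipschitz on the cube containing $X$, and \eqref{E:single}
follows.

Otherwise the unit vector $a$ is within $1/(8\sigma)$ of a signed coordinate
vector. Multiplying $w$ by a root of unity, we may assume that this vector is
$(1,0,\dotsc,0)$. Then $\norm{(w-1)f(\omega)}$ is a convex $2$-Lipschitz
function of $X$ with mean at most $\sqrt p/8$. So it is at most $\sqrt p/4$
with probability $1-e^{-cp}$. By \eqref{E:theta-O} and $\rho_1(\Z)<1.1$, at
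most $2^p$ elements of $\OO$ are that short. Since $w\ne1$, we get
$\beta_w\le e^{-cp}+2^pM^{1-p}$, which proves \eqref{E:single}.

\medskip

Next we sum over the $w$ with $\beta_w\ge M^{-0.49p}$. Let $L_w\subseteq\Z^p$
be the preimage of $\bb_w$, and put
\[
Z_w(t)=\frac1{\Nm\bb_w}\sum_{y\in L_w^*/\Z^p}\ \prod_{j=0}^{p-1}
\abs{\phi(y_j)}^t.
\]
This function is nonincreasing and log-convex, and $\beta_w\le Z_w(1)$. Let
$k=\lceil0.49p\rceil$, and let $X_j'$ be independent copies of the $X_j$. The
group $L_w^*/\Z^p$ is invariant under cyclic shifts. So the arithmetic-geometric
mean inequality, applied to the $p$ shifts of $\prod_{j<k}\abs{\phi(y_j)}^2$,
gives
\[
Z_w(0.99)\le Z_w(2k/p)\le
\Prob\Big[\sum_{j=0}^{k-1}(X_j-X_j')\omega^j\in\bb_w\Big].
\]
The sum vanishes with probability $M^{-k}$ and otherwise lies in $\BB_M$. By
(a), there are $r_w\ge0$ with $\sum_wr_w\le1$ such that
\begin{equation}\label{E:Z-small}
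Z_w(0.99)\le e^{o(p)}\big(M^{-0.49p}+r_w\big).
\end{equation}

Now fix a large constant $b>\max\{M^2,2/\varepsilon\}$, and put $s=b^2$ and
$t_1=\pi s^2/\kappa>1$. By \eqref{E:cf}, \eqref{E:Poisson}, and
\eqref{E:doubling},
\[
Z_w(t_1)\le s^{-p}\rho_s(L_w)\le2s^{-p}\rho_s(\bb_w)
\le\prod_\pm s^{-h}\rho_{\sqrt2s}(\Lambda_{\pm w}).
\]
On the real span of $\Lambda_w$, compare the forms $q(z)=\norm z^2/2s^2$ and
$q_j(z)=q(z)+\norm{S_jz}^2/2b^2$. We have
\[
\frac{\det q_j}{\det q}=b^{2h}\prod_{l=1}^h
\big(b^{-2}+\vert1+\omega^{-2jl}w_l\vert^2\big).
\]
The average over $j$ of the logarithm of each factor is a Riemann sum for
\[
\frac1{2\pi}\int_0^{2\pi}\log\big(b^{-2}+\vert1+e^{i\theta}\vert^2\big)\,d\theta
=2\operatorname{arsinh}\frac1{2b}\le\frac1b.
\]
So for some $j$ the ratio is at most $b^{2h}e^{2h/b}$, and \eqref{E:monotone}
gives
\[
s^{-h}\rho_{\sqrt2s}(\Lambda_w)\le b^{-h}e^{h/b}
\sum_{z\in\Lambda_w}e^{-\pi q_j(z)}.
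\]
By \eqref{E:theta-O}, $\rho_{\sqrt2b}(\OO^+)\le\sqrt p\,b^he^{h/b}$. Since
$S_j$ is injective on $\Lambda_w$, the terms with $\norm z>K\sqrt p$ contribute
at most $e^{-\pi K^2p/2s^2}\rho_{\sqrt2b}(\OO^+)\le1$ to the last sum, for a
large constant $K$. By (b), the terms with $z\in\BB_K$, summed over all $w$ and
$j$, contribute at most $e^{o(p)}b^he^{h/b}$. As $b^{-h}\le M^{-0.49p}$, there
are $r_w'\ge0$ with $\sum_wr_w'\le1$ such that
\begin{equation}\label{E:Z-large}
Z_w(t_1)\le e^{\varepsilon p}\big(M^{-0.49p}+r_w'\big)^2.
\end{equation}

Let $A_w=M^{-0.49p}+r_w+r_w'$, and define $\alpha\in(0,1)$ by
$1=0.99(1-\alpha)+\alpha t_1$. By \eqref{E:single}, \eqref{E:Z-small},
\eqref{E:Z-large}, and log-convexity,
\[
\beta_w^{1+\alpha}\le e^{-2\alpha\varepsilon p}Z_w(1)
\le e^{-\alpha\varepsilon p+o(p)}A_w^{1+\alpha}.
\]
So $\beta_w\le e^{-cp}A_w$. If $\beta_w\ge M^{-0.49p}$, this gives
$\beta_w\le2e^{-cp}(r_w+r_w')$. These $\beta_w$ thus sum to at most $4e^{-cp}$.

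\medskip

It remains to treat the $w$ with $\beta_w<M^{-0.49p}$. The event
$\mathcal E=\{0<\norm{f(\omega)}^2\le1.001\sigma^2p\}$ has probability at least
$1-e^{-cp}$. Now take $s^2=2\pi\sigma^2$, and let
$m_w=\max_\pm\rho_{\sqrt2s}^{2M}(\Lambda_{\pm w})-1$. Since $e^{0.5005}<1.65$,
\eqref{E:doubling} with $K=M$ gives
\[
\Prob[\mathcal E,\ f(\omega)\in\bb_w]\le M(1.65/M)^p(2m_w+m_w^2).
\]
The left side is also at most $M^{-0.49p}$. Bounding a minimum by a geometric
mean, we obtain
\[
\Prob[\mathcal E,\ f(\omega)\in\bb_w]\le
2M\Big((1.65/M)^p+(1.65/M^{1.49})^{p/2}\Big)m_w.
\]
The average of $\norm{S_jz}^2$ over $j$ is $2\norm z^2$. By Jensen's inequality,
(b), and \eqref{E:theta-O},
\[
\sum_{w\in\WW}m_w\le e^{o(p)}\rho_{2s}(\OO^+)
\le e^{o(p)}\rho_{\sqrt2s}(\Z)^h\le e^{o(p)}(1.03M)^{p/2}.
\]
The last step uses \eqref{E:Poisson} and $8<2s^2<\pi M^2/3$. The total
contribution of these $w$ is therefore at most
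\[
e^{o(p)}\Big((2.81/M)^{p/2}+(1.7/M^{0.49})^{p/2}\Big).
\]
This is exponentially small, because $M\ge3$ and $3^{0.49}>1.71$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:irred}]
By Proposition \ref{T:neighbors}, $f(\omega)$ is zero or a unit with
exponentially small probability. Suppose $0\ne f(\omega)=\gamma\gamma'$ with
$1<\Nm(\gamma)\le\Nm(\gamma')$, and let $w=\overline\gamma/\gamma$. Then
$wf(\omega)\in\OO$, and $\Nm\bb_w\le\Nm(\gamma)\le(2M^2p)^{h/2}$, so $w$ is
simple. By Proposition \ref{T:rotation} we may assume that $w$ is a root of
unity. Then any prime $\pp$ dividing $\gamma$ divides both $f(\omega)$ and
$\overline{f(\omega)}$. We bound the probability that such a prime exists.

If $\pp=(1-\omega)$, then $p$ divides $\sum X_j$. This sum can equal at most $M$
multiples of $p$, each with probability $O(p^{-1/2})$.

Every other $\pp$ has level $p$, and $\pp\cap\overline\pp$ has norm $q^2$ for a
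prime power $q\equiv\pm1\pmod p$. The minus sign occurs when
$\pp=\overline\pp$. Each $q$ arises from fewer than $p$ primes. Apply Theorem
\ref{T:equi} to $\pp\cap\overline\pp$ with $Q=2$ and $B=\exp(2p^{2/3})$. The
primes of norm at most $\exp(p^{2/3})$ then contribute at most
$6p\sum_{j\ge1}(jp-1)^{-2}=O(1/p)$.

For larger primes, condition on $X_0$ and on the unordered pairs
$\{X_j,X_{p-j}\}$. This fixes $z=f(\omega)+\overline{f(\omega)}$ and the set
$D$ of $j\le h$ with $\abs{X_j-X_{p-j}}=1$. With probability $1-e^{-cp}$ we have
$z\ne0$ and $\abs D\ge cp$. Then $z$ has $O(p^{1/3}\log p)$ prime factors $\pp$
of norm above $\exp(p^{2/3})$. Swapping $X_j$ and $X_{p-j}$ for $j\in D$
preserves the conditional law and adds $\omega^l-\omega^{-l}$ to $f(\omega)$,
where $l=\pm j$. The condition $f(\omega)+\omega^l-\omega^{-l}\in\pp$ is a
quadratic equation in $\omega^l$, so it holds for at most two $l$ modulo $p$.
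Summing over $j\in D$ shows that $f(\omega)\in\pp$ with conditional probability
at most $2/\abs D$. These primes contribute $O(p^{-2/3}\log p)$, which
completes the proof.
\end{proof}

\end{document}
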